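# Separated Near-Minimizers of the Rank-Restricted Soft SVD for Noisy Random Matrices with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion methods built on the soft SVD restrict the rank of their iterates in order to save memory. We study what this restriction does to the problem being solved. The input is an $n\times n$ orthogonally invariant signal plus Gaussian noise, the nonzero singular values of the signal fill one interval, and the rank restriction is proportional to $n$. When every entry is observed, all matrices of nearly optimal cost are close to one another, uniformly in $n$. We prove that this fails, in nuclear norm, once entries are deleted independently with any fixed probability in $(0,1)$. It fails at every relative rank below the limiting rank of the convex solution, except possibly at the rank of the signal. At or above the convex rank the near-minimizers agree on the observed entries. With an arbitrarily small added ridge penalty they agree everywhere, so the threshold is then sharp. The proof shows that an essentially unique solution must be a thresholding of a Gaussian perturbation of the signal, and that this thresholding cannot jump inside the spectrum.

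**Key words.** soft SVD, matrix completion, rank restriction, essential uniqueness, free probability

**AMS subject classifications.** 65F55, 15A83, 60B20, 46L54

## 1. The Rank-Restricted Soft SVD with Missing Entries

Our subject is the factorization problem
$$\min_{A,B\in\mathbb R^{n\times r}}\ \tfrac12\|P(X-AB^\top)\|_F^2+\tfrac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big),\tag{1.1}$$
where $P$ multiplies entrywise by a mask $\Omega\in\{0,1\}^{n\times n}$. In terms of $Z=AB^\top$, it amounts to minimizing $\frac12\|P(X-Z)\|_F^2+\lambda\|Z\|_*$ over matrices of rank at most $r$. This is the problem treated by the softImpute-ALS algorithm of Hastie et al. [14].

If nothing is missing, the solution is the Rank-Restricted Soft SVD (RRSS) of $X$, which keeps the $r$ leading singular values and soft-thresholds them. Panagoda, Berry and Antil [19] analyzed the iteration that computes the RRSS. They left open the analysis of the full completion method and the choice of $r$ and $\lambda$. Both questions depend on whether (1.1) still determines its solution in a stable way when entries are missing and the rank restriction is active.

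The known positive results concern other regimes. At the true rank, and with a penalty on large rows, matrix completion has no spurious local minima [10, 11]. Larger ranks can be handled under a restricted isometry property [18], which entrywise sampling lacks. In the other direction, specially constructed instances have many spurious solutions [22].

The closest work treats ranks proportional to $n$ in Gaussian matrix sensing and quadratic networks. There the convex estimator is described by thresholding a noisy copy of the signal [7, 8]. This description has been extended to restricted ranks under a replica symmetry assumption [12] and by non-rigorous dynamical methods [17]. Martin, Biroli and Bach [17] identify a critical width. They also observe that, below it, truncation is very sensitive to pairs of eigenvalues on opposite sides of the cutoff. That mechanism, an instance of the instability of de Almeida and Thouless [3], also drives our proof. Our task is to turn it into a theorem about the near-minimizers of (1.1), without assuming any formula for them.

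### 1.1. Setting and Main Result

We write $\langle Y,Z\rangle=n^{-1}\operatorname{Tr}Y^\top Z$, $|Z|_2=n^{-1/2}\|Z\|_F$ and $|Z|_1=n^{-1}\|Z\|_*$. The operator norm is $\|Z\|$, so $|Z|_1\le|Z|_2\le\|Z\|$.

The data are $X=M+\sigma E$ and $\Omega$, where $\sigma>0$ and $M,E,\Omega$ are independent.

- The entries of $E$ are independent $N(0,1/n)$.
- The entries of $\Omega$ are independent Bernoulli$(p)$, with $0<p<1$.
- $M=U\operatorname{diag}(s)V^\top$ with $U,V$ independent Haar orthogonal matrices. The $s_i\ge0$ are deterministic and uniformly bounded, and their empirical law converges to $\nu=(1-\kappa)\delta_0+\kappa\nu_1$ with $0\le\kappa\le1$. Here $\nu_1$ is a point mass in $(0,\infty)$, or is given by a continuous positive density on a bounded open interval.

These are proportional-rank analogues of the two test problems in [19], pure noise and a low-rank matrix plus noise. Fix $\lambda>0$ and $\mu\ge0$, let $r/n\to\rho\in(0,1]$, and set
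$$F(Z)=\tfrac12|P(X-Z)|_2^2+\lambda|Z|_1+\tfrac\mu2|Z|_2^2,\qquad v_n=\min_{\operatorname{rank}Z\le r}F(Z).$$
The case $\mu=0$ is (1.1). The set of near-minimizers and its expected diameter are
$$\mathcal K(\delta)=\{Z:\operatorname{rank}Z\le r,\ F(Z)\le v_n+\delta\},\qquad \Delta_n(\delta)=\mathbb E\sup_{Y,Z\in\mathcal K(\delta)}|Y-Z|_1 .$$
Following Aldous [2], we call the solution *essentially unique* along an infinite set $\mathcal N$ of dimensions if
$$\lim_{\delta\downarrow0}\ \limsup_{n\in\mathcal N}\Delta_n(\delta)=0.\tag{1.2}$$
The failure of (1.2) is a form of the multiple valley phenomenon of spin glasses [6].

For $\mu>0$ we will show that the singular values of the unrestricted minimizer have a limiting law. Let $\rho_*$ be the mass it gives to $(0,\infty)$. For $\mu=0$, let $\rho_*$ be the limit of these numbers as $\mu\downarrow0$. Theorem 5.5 states the following.

- **If $\rho<\rho_*$ and $\rho\ne\kappa$, then (1.2) fails along every $\mathcal N$, for every $\mu\ge0$.**
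- If $\rho\ge\rho_*$, then (1.2) holds for $\mu>0$. For $\mu=0$ the near-minimizers agree on the observed entries.

With $p=1$, in contrast, (1.2) holds at every $\rho$ (Remark 5.7).

For pure noise the threshold is explicit. Let $Q(ds)=\pi^{-1}\sqrt{4-s^2}\,ds$ on $[0,2]$, and put $d_1(t)=\int s(s-t)_+\,dQ$ and $d_2(t)=\int(s-t)_+^2\,dQ$. If $M=0$, $\mu=0$ and $\lambda<2\sigma\sqrt p$, then
$$\rho_*=Q((t,2]),\qquad \frac\lambda\sigma=t\left(1+\frac{(1-p)(p-d_2(t))}{(p-d_1(t))^2}\right)^{-1/2},\qquad d_1(t)<p,\tag{1.3}$$
and these conditions determine $t$. For example, $p=1/2$ and $\lambda=0.48\sigma$ give $\rho_*\approx0.39$.

### 1.2. Overview

In Section 2 we build a limit space in which matrix products and the mask both make sense. In Section 3 we show that (1.2) forces the minimizers to converge in this space. Section 4 identifies the limit: it arises from a Gaussian perturbation of $M$ by soft-thresholding some singular values and discarding the others. In Section 5 we show that, above the soft threshold, kept and discarded values cannot share a band of the spectrum. An active rank restriction with $\rho\neq\kappa$ would require exactly that, and Theorem 5.5 follows.

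Throughout, $C$ is a constant depending only on the parameters of the model. For random matrices, $\|Z\|_{L^2}^2=\mathbb E|Z|_2^2$ and $\|Z\|_{L^1}=\mathbb E|Z|_1$. If $f(0)=0$, then $f(Z)$ is obtained by applying $f$ to the singular values, and $|f(Y)-f(Z)|_2\le\operatorname{Lip}(f)|Y-Z|_2$.

## 2. Convergence of Matrix Functions of the Data

We combine graph matrices [1] with Voiculescu's Fock space model [21]. Diagram expansions are used in a similar spirit for vector iterations in [15].

Let $\Gamma$ be an independent copy of $E$. We take $U,V$ to be its singular vectors, with $s$ in decreasing order. The singular values of $\Gamma$ have the atomless limit law $Q$. Hence for every $\eta>0$ there is a bounded Lipschitz $f$ with $|M-f(\Gamma)|_2\le\eta$ with probability tending to one. We also take an independent copy $(\Gamma',E',\Omega')$ of $(\Gamma,E,\Omega)$.

For an entry $a$, put $g_a=\sqrt n\,\Gamma_a$, $e_a=\sqrt n\,E_a$ and $\psi_a=(\Omega_a-p)/\sqrt{p(1-p)}$. A *label* is a product $H_i(g)H_j(e)\psi^k$ times a product of the same form in the primed variables. Here the $H_i$ are normalized Hermite polynomials and $k\in\{0,1\}$. The labels are an orthonormal basis for functions of one entry. The *Gaussian degree* of a label is the sum of its Hermite indices, and the label is *odd* if this sum is odd.

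A *diagram* $\alpha$ is a finite simple bipartite graph on row and column vertices. It has an ordered pair of roots, possibly equal, and a nonconstant label $h_\ell$ on each edge $\ell$. We impose two conditions:

- No vertex other than a root is isolated.
- The vertices meeting an odd number of odd edges are exactly the two roots if these are distinct, and there are none otherwise.

In particular, distinct roots are joined by a path of odd edges. Diagrams are taken up to isomorphism. With $|\alpha|$ the number of vertices, define a $2n\times2n$ matrix, indexed by the rows and columns of $X$, by
$$T^\alpha_{xy}=\big(|\operatorname{Aut}\alpha|\,n^{|\alpha|-1}\big)^{-1/2}\sum_\phi\prod_\ell h_\ell(\phi(\ell)).$$
The sum is over type-preserving injections sending the roots to $(x,y)$, and $h_\ell$ is evaluated at the entry $\phi(\ell)$. Automorphisms fix the roots. We keep the normalization $\operatorname{tr}=n^{-1}\operatorname{Tr}$. The $T^\alpha$ are orthogonal in $L^2$, and $\|T^\alpha\|_{L^2}\to1$.

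A *pendant part* is a nonempty set of non-root vertices with at most one neighbor outside it. A *chain* is a diagram with no pendant part. A *link* is a diagram with distinct roots whose graph is a single edge or is 2-connected. By the block decomposition, a chain is either a single vertex or a unique concatenation $\alpha_1\cdots\alpha_k$ of links. Every such concatenation is a chain. We write $\alpha^*$ for $\alpha$ with its roots exchanged.

**Lemma 2.1.** *Every product $T^\alpha T^\beta$ is a finite combination of diagram matrices with bounded coefficients. If $\alpha=\alpha_1\cdots\alpha_k$ and $\beta=\beta_1\cdots\beta_l$ are chains whose inner roots have the same type, then up to terms with coefficients $O(n^{-1/2})$,*
$$T^\alpha T^\beta=\sum_{j=0}^{\min(k,l)}\mathbf 1\{\alpha_{k+1-i}=\beta_i^*\text{ for all }i\le j\}\;T^{\alpha_1\cdots\alpha_{k-j}\beta_{j+1}\cdots\beta_l}.\tag{2.1}$$

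*Proof.* Group pairs of injections according to which vertices of $\alpha$ and $\beta$ they identify. Suppose there are $t\ge1$ identified pairs, including the inner roots. On each doubled edge expand the product of the two labels. The constant term deletes the edge, and it equals one if the labels agree and zero otherwise.

Suppose that $s$ non-root vertices become isolated. They are all identified vertices, and summing over them gives $n^s(1+O(1/n))$. What remains is a diagram with $|\alpha|+|\beta|-t-s$ vertices, so its coefficient has order $n^{(s-t+1)/2}$. If $s=t$, the two outer roots would be distinct and disconnected, contrary to parity. Thus $s\le t-1$, which proves the first claim.

If $s=t-1$, exactly one identified vertex $v$ survives. The others form a set $S$ all of whose edges are doubled with equal labels. So $S$ has no outside neighbor but $v$, in either $\alpha$ or $\beta$. For chains this means that $S\cup\{v\}$ consists of the last $j$ links of $\alpha$ and of the first $j$ links of $\beta$, matched by an isomorphism. The number of such isomorphisms cancels the automorphism factors of these links. ∎

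Rule (2.1) makes the real span $\mathcal A$ of the chains a $*$-algebra. Let $\operatorname{tr}z$ be the sum of the coefficients of the two one-vertex chains in $z$. The chains are then orthonormal for $\langle y,z\rangle=\operatorname{tr}y^*z$. Let $T_n(z)$ be the matrix associated with $z\in\mathcal A$. Chains with distinct roots have zero diagonal, so Lemma 2.1 gives
$$\operatorname{tr}T_n(z_1)\cdots T_n(z_k)\to\operatorname{tr}z_1\cdots z_k\quad\text{in mean square}.\tag{2.2}$$
Left multiplication by a link is the sum of an operator that prepends a link and one that removes a link. Consequently
$$\|W\|\le2|W|_2\quad\text{for every combination $W$ of links with given root types.}\tag{2.3}$$
For the same reason, the joint moments of such combinations depend only on the inner products among them and their adjoints.

The links generate $\mathcal A$, so $\mathcal A$ acts by bounded operators and generates a von Neumann algebra with a finite trace. Let $\mathcal H$ be the real Hilbert space spanned by the chains from a row root to a column root. Their matrices are $n\times n$ blocks. Let $\mathcal H_0$ be the subspace spanned by chains with unprimed labels.

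Every $Z\in\mathcal H$ has a polar decomposition and a singular value law. This defines $|Z|_1$, $f(Z)$ and $\operatorname{rank}Z\in[0,1]$, and the usual singular value inequalities hold [9]. We write $Z_n\Rightarrow Z$ if $\limsup_n\|Z_n-T_n(z)\|_{L^2}\to0$ as $z\in\mathcal A$ tends to $Z$ in $\mathcal H$. By a diagonal argument every $Z\in\mathcal H$ has such a *representative* $Z_n$.

For a chain in $\mathcal H$, the *root label* is the label of the edge joining the roots, or $1$ if there is no such edge. The entry $T^\alpha_a$ depends on the variables of $a$ only through this label.

**Lemma 2.2.** *Let $Y_n\Rightarrow Y$ and $Z_n\Rightarrow Z$.*

*(a) We have $\langle Y_n,Z_n\rangle\to\langle Y,Z\rangle$ in mean. The singular value law of $Z_n$ converges to that of $Z$ in quadratic Wasserstein distance, in mean square. For Lipschitz $f$, $f(Z_n)\Rightarrow f(Z)$.*

*(b) There is an orthogonal projection $P$ on $\mathcal H$ such that $PZ_n\Rightarrow PZ$, and*
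$$|Z|_2\le C(|PZ|_2+|Z|_1).\tag{2.4}$$

*(c) The matrices $\Gamma,E,M,X$ have limits in $\mathcal H_0$, denoted by the same letters, so $F$ is defined on $\mathcal H$. We have $F(Z_n)\to F(Z)$ in mean. If $\operatorname{rank}Z\le\rho$, then $Z$ has a representative of rank at most $r$.*

*Proof.* For elements of $\mathcal A$, part (a) follows from (2.2), the compact support of the limit law, and approximation of $f$ by odd polynomials. The general case follows by continuity in $|\cdot|_2$.

Multiplication by $\Omega$ changes only the factor $\psi^k$ in the root label. This affects neither parity nor pendant parts, so it defines $P$ on chains. For (2.4), let $W$ be the projection of $Z$ onto the links. By (2.3), $|W|_2^2=\langle Z,W\rangle\le2|Z|_1|W|_2$. Longer chains have root label $1$, so $|P(Z-W)|_2^2=p|Z-W|_2^2$. These two facts give (2.4).

For (c), note that $\Gamma$ and $E$ are single edges and that $M$ is approximated by $f(\Gamma)$. The rest follows from (a), (b) and truncation of the SVD. ∎

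We next need a way to recognize convergent sequences. Write $\Omega_a=\mathbf 1\{\sqrt n\,\Theta_a\le t_p\}$, where $\Theta$ is another independent copy of $E$. Call $R_n=R_n(\Gamma,E,\Omega)$ *regular* if for every $\eta>0$ there are $L$ and $L$-Lipschitz functions $\tilde R_n$ of $(\Gamma,E,\Theta)$ with $\limsup\|R_n-\tilde R_n\|_{L^2}\le\eta$. Lipschitz constants always refer to $|\cdot|_2$.

Permutations and sign changes of rows and columns act on the data, with the signs acting on $\Gamma$ and $E$ only. Call $R_n$ *equivariant* if it commutes with this action up to an $L^2$ error that tends to zero uniformly over the group.

**Lemma 2.3.** *A regular equivariant sequence that is bounded in $L^2$ has a subsequence with $R_n\Rightarrow R\in\mathcal H_0$.*

*Proof.* After averaging over the group we may assume exact equivariance. Expanding each entry in products of labels then gives $R_n=\sum c_\alpha T^\alpha$, summed over unprimed diagrams from a row to a column.

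Regard $\tilde R_n/\sqrt n$ as a map from $3n^2$ standard Gaussian variables to Euclidean $\mathbb R^{n^2}$. Its Jacobian $J$ has $\|J\|\le L/n$, and hence $\|J\|_F\le L$. Therefore the Wiener chaos components of $\tilde R_n$ of order above $D$ have total norm at most $L/\sqrt D$. Since $\psi$ has mean zero, all but finitely many diagrams lie in those chaoses. It remains to prove that $\mathbb E\langle\tilde R_n,T^\alpha\rangle\to0$ when $\alpha$ has a pendant part $S$.

Choose a vertex $v\notin S$ such that $S$ has no other outside neighbor, and an edge $\ell$ meeting $S$. By the Poincaré inequality there is a square integrable vector field $w$ on Gaussian $\mathbb R^3$ with $\mathbb E[h_\ell\varphi]=\mathbb E[w\cdot\nabla\varphi]$ for all Lipschitz $\varphi$. Applying this at the entry $\phi(\ell)$ gives
$$\mathbb E\langle\tilde R_n,T^\alpha\rangle=\mathbb E\operatorname{Tr}J^\top N .$$
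Here $N_{ab}$ is the sum defining $T^\alpha_a/\sqrt n$, restricted to $\phi(\ell)=b$ and with $h_\ell$ replaced by $w$.

Color the $2n$ indices red or blue at random. Let $N^{\rm col}$ retain the injections for which $S$ is red and all other vertices are blue. Then $N$ is $2^{|\alpha|}$ times the average of $N^{\rm col}$. By orthogonality, $\mathbb E\|N^{\rm col}\|_F^2=O(1)$. For a fixed value of $\phi(v)$, the sum factors into a function of $a$ times a function of $b$. So $N^{\rm col}$ has rank at most $n$, and
$$|\mathbb E\operatorname{Tr}J^\top N|\le(L/n)\,\mathbb E\|N\|_*=O(Ln^{-1/2}).\qquad∎$$

## 3. Convergence of the Minimizers

From here through Lemma 5.3 we assume (1.2), and limits are taken along $\mathcal N$. Let $Z_n$ be a minimizer chosen as a measurable function of $(\Omega,PX)$, and put $R_n=\sqrt{Z_n}$.

We work on the event $|X|_2\le C$, whose complement contributes $o(1)$ to all expectations below. On sets where $F$ is bounded, changing $X$ by $\epsilon\le1$ in $|\cdot|_2$ changes $F$ by $O(\epsilon)$. We use four further facts.

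*Square roots.* Ricard's estimate for the noncommutative Mazur map [20] states that $|\sqrt Y-\sqrt Z|_2^2\le C|Y-Z|_1$. Together with (1.2), it shows that $R_n$ is equivariant.

*Extension.* Suppose a map between Euclidean spaces is bounded by $C$ on a set, and varies there by at most $\eta$ over distances at most $\delta$. Put $L=2C/\delta$. The map is $2L$-Lipschitz on a maximal $(\eta/L)$-separated subset. By Kirszbraun's theorem it is within $4\eta$, on the whole set, of a globally defined $2L$-Lipschitz map bounded by $C$.

*Concentration.* Call a matrix $N$ *$L$-tame* if, for each fixed $\Omega$, it is an $L$-Lipschitz function of $(\Gamma,E)$ that commutes with sign changes. Its conditional mean is then zero. For unit vectors $x,y$, the variable $x^\top Ny$ is therefore subgaussian with variance parameter $L^2/n$. This and a net argument give
$$\mathbb P(\|N\|\le CL)\to1,\qquad \mathbb E\sum_aN_a^4\le CL^4.\tag{3.1}$$

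*Truncation.* Let $Z^{[r]}$ be a best rank-$r$ approximation of $Z$, and put $t(Z)=|Z-Z^{[r]}|_1$. The discarded singular values are at most $(n/r)|Z|_1$. So if $F(Z)\le C$, then
$$|Z-Z^{[r]}|_2^2\le Ct(Z),\qquad v_n\le F(Z^{[r]})\le F(Z)+C\sqrt{t(Z)}.\tag{3.2}$$

When $\mu=0$ the cost does not bound the unobserved entries in mean square. Our first step is to find near-minimizers whose entries are under control.

**Lemma 3.1.** *(a) $\lim_{K\to\infty}\limsup_n\|Z_n-\min(Z_n,K)\|_{L^1}=0$.*

*(b) For every $\eta>0$ there is $B$ such that, for large $n$ and with probability at least $1-\eta$, there are $\check Z\in\mathcal K(\eta)$ and $Z^\flat$ with $|\check Z-Z^\flat|_2\le\eta$ and $\sum_a(Z^\flat_a)^4\le B$.*

*Proof.* By (1.2), for small $\delta$ the diameter of $\mathcal K(\delta)$ is small on an event of probability close to one. Intersect this with the event that $|M-f(\Gamma)|_2$ is much smaller than $\delta$. Take two data sets in the intersection with the same mask and sufficiently close $(\Gamma,E)$. A minimizer for one lies in $\mathcal K(\delta)$ for the other, so their matrices $R_n$ are close.

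Apply the extension fact for each mask, and average over signs. We find that for every $\eta$ there is $L$ such that $R_n$ is eventually within $\eta$ in $L^2$ of an $L$-tame matrix $N$. By Mirsky's inequality, the singular values of $Z_n$ above $4\|N\|^2$ contribute at most $4|R_n-N|_2^2$ to $|Z_n|_1$. With (3.1) this proves (a). We will apply (a) through the inequality
$$|\langle D,Z_n\rangle|\le K|D|_2+\|D\|\,|Z_n-\min(Z_n,K)|_1.\tag{3.3}$$

For (b), fix a large $\Lambda$. Let $\tilde F$ be the cost with $X$ replaced by a close approximation $\tilde X=f(\Gamma)+\sigma E$. Let $\mathcal C=\{H:\|H\|\le1,\ \|H\|_*\le r\}$. By von Neumann's inequality, $|Z|_1-\langle H,Z\rangle\ge t(Z)$ for $H\in\mathcal C$.

The matrix $H^0=\min(R_n/\zeta,1)$ lies in $\mathcal C$ and satisfies $|Z_n|_1-\langle H^0,Z_n\rangle\le\zeta^2$. Replace $R_n$ here by a tame approximation and project onto $\mathcal C$. This gives a tame $H\in\mathcal C$ as close to $H^0$ in $L^2$ as we wish. By (3.3) we can thus make $\Lambda(|Z_n|_1-\langle H,Z_n\rangle)$ as small as we wish in mean. Define the nonnegative convex function
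$$\Phi(Z)=\tilde F(Z)+\Lambda(|Z|_1-\langle H,Z\rangle).$$

Let $Z^\flat$ minimize $\Phi(Z)+\frac\epsilon2|Z|_2^2$, and put $D=\epsilon Z^\flat$. By strong convexity, $D$ is a $1$-Lipschitz function of $P\tilde X+\Lambda H$. So $D$ is tame with a constant independent of $\epsilon$, and (3.1) bounds $\|D\|$ independently of $\epsilon$. Comparison with $Z=0$ gives $|D|_2^2\le C\epsilon$. Since $-D\in\partial\Phi(Z^\flat)$,
$$\Phi(Z^\flat)\le\Phi(Z_n)+\langle D,Z_n\rangle .$$
By (3.3), the last term is small in probability when $\epsilon$ is small. Hence, with probability close to one, $F(Z^\flat)\le v_n+\eta/2$ and $t(Z^\flat)\le C/\Lambda$. Take $\check Z=(Z^\flat)^{[r]}$ and use (3.2). The fourth moment bound follows from (3.1), because $Z^\flat$ is tame. ∎

### 3.1. Perturbation of the Mask

With these near-minimizers we can compare problems with different masks.

**Lemma 3.2.** *The sequence $R_n$ is regular.*

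*Proof.* Given $\eta$, choose $\delta$ so that $\mathcal K(\delta)$ has diameter at most $\eta$ with probability at least $1-\eta$ for large $n$. Take $\eta_1$ much smaller than $\delta$ and $\eta$, and apply Lemma 3.1(b) with $\eta_1$. Enlarge $B$ so that $\sum X_a^4\le B$ with probability at least $1-\eta$, and put $\zeta=\eta_1^2/B$.

Consider the event on which all these bounds hold, $|M-f(\Gamma)|_2\le\eta_1$, and at most $\zeta n^2$ entries of $\sqrt n\,\Theta$ lie within $\zeta$ of $t_p$. Its probability is eventually at least $1-4\eta$.

Take two data sets in this event with $(\Gamma,E,\Theta)$ sufficiently close, independently of $n$. Their matrices $X$ differ by at most $3\eta_1$, and their masks differ in at most $2\zeta n^2$ entries. Now observe the union of the two masks. By Cauchy–Schwarz, the cost of either $\check Z$ rises by at most $C(\sqrt{\zeta B}+\eta_1^2)\le C\eta_1$.

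Removing observations never raises a cost. So a minimizer for the union belongs to $\mathcal K(C\eta_1)\subset\mathcal K(\delta)$ for both data sets. The two matrices $Z_n$ are therefore within $2\eta$ in $|\cdot|_1$. The square root and extension facts complete the proof. ∎

**Theorem 3.3.** *Under (1.2), $F$ has a unique minimizer $Z$ among the elements of $\mathcal H$ of rank at most $\rho$, and $Z\in\mathcal H_0$. Along a subsequence, $v_n\to F(Z)$ in mean and*
$$G_n:=P(X-Z_n)\Rightarrow G:=P(X-Z).$$
*If $Z_n^\sharp\Rightarrow Z$ and $a$ is a uniformly random entry, then $\sqrt n\,(Z_n-Z_n^\sharp)_a\to0$ in probability along this subsequence.*

*Proof.* Pass to a subsequence along which $\mathbb Ev_n\to v$ and, by Lemmas 2.3 and 3.2, $R_n$ converges. Then $\min(Z_n,K)\Rightarrow Z^K$ for some $Z^K$ of rank at most $\rho$.

Let $\check Z_n^{(k)}$ be given by Lemma 3.1(b) with $\eta=1/k$, and set it to zero off the good event. For each $k$ it is bounded in $L^2$. Along a further subsequence there are $Z^{(k)}\in\mathcal H_0$ such that
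$$\mathbb E\langle\check Z_n^{(k)},Y_n\rangle\to\langle Z^{(k)},Y\rangle\qquad\text{whenever }Y_n\Rightarrow Y.$$
This weak convergence commutes with $P$, and $|\cdot|_2$ and $|\cdot|_1$ are lower semicontinuous under it. For $|\cdot|_1$, test against a contraction and clip its representative at $1$. It follows that
$$\limsup_kF(Z^{(k)})\le v,\qquad \lim_{K\to\infty}\limsup_k|Z^{(k)}-Z^K|_1=0,$$
where the second statement uses (1.2) and Lemma 3.1(a).

By (2.4) the $Z^{(k)}$ are bounded in $\mathcal H_0$. A weak cluster point $Z$ satisfies $F(Z)\le v$ and $|Z-Z^K|_1\to0$. Hence $\operatorname{rank}Z\le\rho$.

Let $Y\in\mathcal H$ have rank at most $\rho$, with representative $Y_n$ of rank at most $r$. The nonnegative variable $F(Y_n)-v_n$ has mean tending to $F(Y)-v$. So $F(Y)\ge v$, and in the case of equality (1.2) gives $|Y_n-Z_n|_1\to0$ in probability. This proves that $Z$ is the unique minimizer and that $v_n\to F(Z)$.

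We may take $Z_n^\sharp$ of rank at most $r$. Put $D=Z_n-Z_n^\sharp$, so that $|D|_1\to0$ in probability. The midpoint of $Z_n$ and $Z_n^\sharp$ has $t\le|D|_1/2$ and cost at most $v_n+o(1)-|PD|_2^2/8$. By (3.2), $|PD|_2\to0$ in probability, and hence in mean square by uniform integrability. Thus $G_n\Rightarrow G$.

Finally, let $\varepsilon$ be a matrix of independent signs. Symmetrization and the contraction principle [16] give
$$\mathbb E\sup_{|Y|_1\le1}n^{-3/2}\sum_a(p-\Omega_a)|Y_a|\le Cn^{-1/2}\,\mathbb E\|\varepsilon\|\le C .$$
Therefore $p\,n^{-2}\sum_a\sqrt n\,|D_a|\le|PD|_2+O_{\mathbb P}(1)|D|_1\to0$ in probability. ∎

## 4. Convergence to a Thresholded Matrix

We now identify $Z$. Uniqueness implies that $Z$ is fixed by every symmetry of the limit problem, and the limit problem has more symmetries than the finite one. Call an edge *Gaussian* if its Gaussian degree is positive.

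**Lemma 4.1.** *In every chain occurring in $Z$ or $G$, the Gaussian edges have Gaussian degree one and form a path between the roots that visits every vertex.*

*Proof.* For an unprimed chain $\alpha$, define $\mathcal R\alpha$ by two changes.

- Replace $(g,e)$ by $(g',e')$ on every Gaussian edge that has degree at least two or lies on a cycle of Gaussian edges.
- Replace $\psi$ by $\psi'$ on every edge having an endpoint that is not joined to the roots by Gaussian edges.

Cycles lie inside links, and the roots of each link are joined by Gaussian edges. So $\mathcal R$ acts link by link. It is injective and commutes with $*$. By (2.1) it is a trace-preserving $*$-homomorphism, and it therefore preserves singular value laws.

The map $\mathcal R$ fixes $\Gamma$ and $E$, and hence $X$. It also commutes with $P$, because the factor $\psi$ in the root label is never primed and has no influence on either rule. Thus $\mathcal RZ$ has the same rank and cost as $Z$. Theorem 3.3 gives $\mathcal RZ=Z$, and then $\mathcal RG=G$.

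Since $Z,G\in\mathcal H_0$, they contain only chains in which nothing gets primed. In such a chain the Gaussian edges are odd and form a forest. By parity this forest is a path between the roots, and by the second rule there are no other vertices. ∎

Let $\mathcal H^\circ\subset\mathcal H_0$ be spanned by the chains whose root label contains neither $e$ nor $\psi$. It contains $M$. Its elements have representatives whose entry $a$ does not depend on $(E_a,\Omega_a)$, and we always use such representatives.

**Lemma 4.2.** *There are $q>0$ and $Z^-\in\mathcal H^\circ$ such that*
$$G=qP(X-Z^-),\qquad Z=Z^-+(1-q)P(X-Z^-).\tag{4.1}$$

*Proof.* By Lemma 4.1, a chain of $Z$ or $G$ whose root label contains $e$ is a single edge labelled $e$ or $e\psi$. Hence there are $q,b\in\mathbb R$ and $N,Z^-\in\mathcal H^\circ$ with
$$G=P(q\sigma E+N),\qquad(I-P)Z=(I-P)(bE+Z^-).$$

Return to finite $n$ and choose an entry $a$ uniformly at random. Let $z$ be $\sqrt n$ times entry $a$ of the chosen minimizer when $\Omega_a$ is set to $0$. It does not depend on $(E_a,\Omega_a)$. Theorem 3.3, applied on $\{\Omega_a=0\}$, gives $z-be_a-\sqrt n\,Z^-_{n,a}\to0$ in probability. Since $e_a$ is independent of the other two terms, $b=0$. In particular $z$ is tight.

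Now set $\Omega_a=1$ and vary $x=\sqrt n\,X_a$ through $E_a$. Let $u(x)$ be $n^2$ times the increase in the optimal cost caused by observing this entry. Then $u\ge0$ and $u(z)=0$. The function $u(x)-x^2/2$ is an infimum of affine functions. So $u$ is locally Lipschitz, and $u'(x)=\sqrt n\,G_{n,a}$ almost everywhere. Since $G_n\Rightarrow G$,
$$u'(x)=q(x-z)+\beta_n+\operatorname{err}(x),\qquad\beta_n=\sqrt n\,N_{n,a}+q(z-\sqrt n\,M_a),$$
where the error tends to zero in mean square for $x\sim N(\sqrt n\,M_a,\sigma^2)$.

Because $z-\sqrt n\,M_a$ is tight, we get $\int_{z-1}^{z+1}|\operatorname{err}|\to0$ in probability. Integrating from $z$ gives
$$qt^2/2+\beta_nt\ge-o_{\mathbb P}(1)\qquad\text{uniformly for }|t|\le1 .$$
Thus $q\ge0$ and $\beta_n\to0$ in probability. The rescaled entries of diagram matrices have bounded fourth moments, by hypercontractivity. So those of any representative are uniformly square integrable, and $\beta_n\to0$ implies $N=q(M-Z^-)$. This gives (4.1).

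Optimality of $Z$ under scaling gives
$$\langle G,Z\rangle=\lambda|Z|_1+\mu|Z|_2^2.\tag{4.2}$$
If $q=0$, then $G=0$, so $Z=0$ and $PX=0$. This is impossible because $\sigma>0$. ∎

The element $Z^-$ is the limit of the leave-one-out predictions. Define
$$Y=Z^-+p^{-1}P(X-Z^-),\qquad d=p(1-q),\qquad c=\frac{1-d}{p-d}>0,\qquad\theta=c\lambda .$$
Then (4.1) gives
$$Y=Z+cG,\qquad Z=(1-d)Z^-+dY,\tag{4.3}$$
$$W:=Y-M=(p^{-1}P-I)(M-Z^-)+p^{-1}\sigma PE.\tag{4.4}$$
We write $\hat Y=Y+Y^*$ for the self-adjoint dilation.

**Theorem 4.3.** *The singular value law of $Y$ is that of $M+\tau E$, where*
$$\tau^2=\frac{1-p}p\,|M-Z^-|_2^2+\frac{\sigma^2}p.\tag{4.5}$$
*The operators $\hat Y$ and $\hat Z$ are bounded and commute. Their joint spectral measure $m$ is concentrated on pairs $(y,z)$ such that either*
$$z=0\quad(\text{discarded}),\qquad\text{or}\qquad|y|>\theta,\ \ z=\operatorname{sign}(y)\frac{|y|-\theta}{1+c\mu}\quad(\text{kept}).$$

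*Proof.* On $\mathcal H^\circ$, the operator $p^{-1}P-I$ multiplies the root label by $\sqrt{(1-p)/p}\,\psi$. So the two terms of (4.4) are combinations of links, orthogonal to each other and to $\Gamma$. Hence $|W|_2=\tau$, and $(\Gamma,W)$ has the same joint moments as $(\Gamma,\tau E)$. This proves the first claim.

Let $Z=U|Z|$ be the polar decomposition and $R=\sqrt Z$. For $A\in\mathcal A$ with two row roots, $(1+tA)Z$ has rank at most $\rho$, and
$$|(1+tA)Z|_1\le\tfrac12|(1+tA)R|_2^2+\tfrac12|R|_2^2,$$
with equality at $t=0$. Differentiating the resulting upper bound for the cost gives $(G-\mu Z)Z^*=\lambda|Z^*|$. Multiplying on the right instead gives $Z^*(G-\mu Z)=\lambda|Z|$. Therefore
$$G=\mu Z+\lambda U+G_\perp,\qquad G_\perp Z^*=0,\quad Z^*G_\perp=0.\tag{4.6}$$
By (4.3), $Y=(1+c\mu)Z+\theta U+cG_\perp$. The remaining claims follow, since $Y$ is bounded. ∎

## 5. Effect of the Rank Restriction

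It remains to decide which singular values can be kept. When $p<1$, equation (4.4) feeds every change in the solution back into $Y$. This limits how sensitive $Z$ can be to $Y$.

**Lemma 5.1.**
$$\iint_{y_1\ne y_2}\Big(\frac{z_1-z_2}{y_1-y_2}\Big)^2\,dm(y_1,z_1)\,dm(y_2,z_2)<\infty .$$

*Proof.* For $0<t<1$, replace $E$ by $E^t=tE+\sqrt{1-t^2}\,E'$. This preserves the law of the data and the underlying graph of each diagram. It therefore induces a trace-preserving $*$-homomorphism $N\mapsto N^t$ on the unprimed algebra, which fixes $M$ and commutes with $P$. If $\alpha$ has total degree $j(\alpha)$ in $e$, the unprimed component of $\alpha^t$ is $t^{j(\alpha)}\alpha$. In particular $|N^t-N|_2\to0$ as $t\to1$.

Put $D=Y-Y^t=W-W^t$. By (4.4),
$$|D|_2^2=\frac{1-p}p\,|Z^--(Z^-)^t|_2^2+\frac{\sigma^2}p\,|E-E^t|_2^2>0 .$$
Since $p<1$, (4.3) gives a constant $K$, independent of $t$, with
$$|Z-Z^t|_2\le K|D|_2.\tag{5.1}$$
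Write $W=\sum w_\alpha\alpha$, and let $S$ be the component of $D$ orthogonal to $\mathcal H_0$. Then
$$|S|_2^2=\sum w_\alpha^2(1-t^{2j(\alpha)})\ge\sum w_\alpha^2(1-t^{j(\alpha)})=\tfrac12|D|_2^2 .$$

Let $A=\varphi(\hat Y,\hat Z)$ and $B=\chi(\hat Y,\hat Z)$ for continuous real functions $\varphi,\chi$. Every link of $S$ has a primed label. So by (2.1), $A\hat SB$ is a pure concatenation and is orthogonal to the unprimed algebra.

The row and column blocks of $A^2$ have equal traces, as one checks for monomials in $\hat Y,\hat Z$ by cyclicity. The same holds for $B^2$. Consequently
$$|A\hat DB|_2^2\ge|A\hat SB|_2^2=\tfrac12|S|_2^2\operatorname{tr}A^2\operatorname{tr}B^2\ge\tfrac14|D|_2^2\int\varphi^2dm\int\chi^2dm .$$
By (2.3), replacing $B$ by $B^t$ changes $|A\hat DB|_2$ by $o(|D|_2)$ as $t\to1$.

Let $k_t$ be the joint spectral measure, at the vector $1$, of left multiplication by $\hat Y,\hat Z$ and right multiplication by $\hat Y^t,\hat Z^t$. Then
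$$|A\hat DB^t|_2^2=\int(\varphi\otimes\chi)^2(y_1-y_2)^2\,dk_t,\qquad2|Z-Z^t|_2^2=\int(z_1-z_2)^2\,dk_t .$$
The measures $(y_1-y_2)^2k_t/|D|_2^2$ have mass $2$ and a common compact support. We have shown that any weak limit as $t\to1$ dominates $\frac14m\otimes m$. The integrand of the lemma, set to zero on $y_1=y_2$, is lower semicontinuous. By (5.1) its integral against each of these measures is at most $2K^2$. Its integral against $m\otimes m$ is therefore at most $8K^2$. ∎

We will see that the singular value law of $Y$ has a continuous density. A *band* is a maximal open interval in $(0,\infty)$ on which this density is positive. The second half of the next proof is a version of a known criterion for a function to be constant [5].

**Lemma 5.2.** *At most one band has a positive left endpoint, and such a band has mass $\kappa$. Within each band, the singular values above $\theta$ are either all kept or all discarded, up to a null set.*

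*Proof.* Let $\bar\nu$ be the symmetrization of $\nu$. By Theorem 4.3 and [13], the symmetrized singular value law $\bar m$ of $Y$ is the free convolution of $\bar\nu$ with the semicircle law of variance $\tau^2$.

Biane [4] proved that $\bar m$ has a continuous density, which is positive exactly on $\Psi(O)$. Here $\Psi$ is an increasing homeomorphism of $\mathbb R$, odd in our case, and
$$O=\Big\{x:\int(x-u)^{-2}\,d\bar\nu(u)>\tau^{-2}\Big\}.$$
He also showed that the subordination function $\omega$, determined by $\zeta=\omega+\tau^2\int(\omega-u)^{-1}d\bar\nu(u)$, extends continuously to $\mathbb R$, with $\omega(\Psi(x))=x$ for $x\notin O$. Integrating the subordination identity for the Cauchy transforms gives
$$\int\log(\zeta-y)\,d\bar m(y)=\int\log(\omega-u)\,d\bar\nu(u)+\frac{(\zeta-\omega)^2}{2\tau^2}.$$
Taking imaginary parts at the endpoints of a component $J$ of $O$ shows that $\bar m(\Psi(J))=\bar\nu(J)$.

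By convexity of $x\mapsto(x-u)^{-2}$ on each side of $u$, every component of $O$ meets the support of $\bar\nu$. Moreover $O$ contains $0$ if $\kappa<1$, and it contains the atom or open interval carrying $\nu_1$ if $\kappa>0$. The first claim follows.

Let $I$ be a compact interval lying in a band and above $\theta$. Let $\pi(y)$ be the conditional probability under $m$ that $y$ is kept, and put
$$k(y_1,y_2)=\pi(y_1)(1-\pi(y_2))+\pi(y_2)(1-\pi(y_1)),\qquad w(h)=\int_{y,\,y+h\in I}k(y,y+h)\,dy .$$
On $I$ both the density and the kept values $z$ are bounded below. So Lemma 5.1 gives $\int_0^\infty w(h)h^{-2}dh<\infty$.

The function $k$ is the probability that two independent coins disagree, so it satisfies the triangle inequality. Hence $w(jh)\le jw(h)$ for positive integers $j$, and
$$\int_0^{|I|}\frac{w(h)}{h^2}\,dh\le\int_0^{|I|/j}\frac{w(h)}{h^2}\,dh\to0\qquad(j\to\infty).$$
Thus $k=0$ almost everywhere, which means that $\pi=0$ or $\pi=1$ almost everywhere on $I$. ∎

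**Lemma 5.3.** *Either $\rho=\kappa<1$, or $Z=(Y-\theta)_+/(1+c\mu)$ and $Z$ minimizes $F$ over all of $\mathcal H$.*

*Proof.* If every singular value above $\theta$ is kept, then $Z$ has the stated form and $\|G_\perp\|\le\lambda$. In that case (4.6) is the optimality condition for the convex function $F$.

Otherwise, for some $\epsilon>0$, a positive mass of the singular values of $G_\perp$ exceeds $\lambda+\epsilon$. In particular $\operatorname{rank}Z<1$. The function
$$N\mapsto\tfrac12|Z+G-N|_2^2+\lambda|N|_1+\tfrac\mu2|N|_2^2$$
majorizes $F$ and equals it at $Z$. So $Z$ minimizes it under the rank restriction.

Keeping a singular value $x$ of $Z+G$ lowers this function at the rate $(x-\lambda)_+^2/(2+2\mu)$ per unit mass. By (4.6), the kept values are $\lambda+(1+\mu)|z|$ and the others are those of $G_\perp$. The law of $y$ has no atoms, so we may add or exchange spectral pieces of any small mass. It follows that $\operatorname{rank}Z=\rho$, and that $(1+\mu)|z|\ge\epsilon$ on the kept part.

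The kept singular values of $Y$ are therefore bounded away from $\theta$. By Lemma 5.2 they form an entire band with a positive left endpoint, so $\rho=\kappa$. ∎

We now drop the assumption (1.2) and construct the threshold.

**Lemma 5.4.** *For each $\mu\ge0$, exactly one minimizer $Z_*$ of $F$ on $\mathcal H$ has the form (4.1) with $q>0$ and $Z^-\in\mathcal H^\circ$. It equals $(Y-\theta)_+/(1+c\mu)$, and its rank is the number $\rho_*$ of Section 1.1. The unrestricted minimum of $F$ in dimension $n$ converges in mean to $F(Z_*)$.*

*Proof.* By convexity all minimizers have the same $G$. In (4.1), $G$ determines $q$ through $\langle G,E\rangle=q\sigma p$. It then determines $Z^-$, because $P$ is injective on $\mathcal H^\circ$. This proves uniqueness.

Let $\mu>0$ and $r=n$. Then (1.2) holds by strong convexity, so Theorem 3.3 and Lemma 5.3 apply along every subsequence. They give $Z_*$ and the convergence of the minimum. Strong convexity also gives $Z_n\Rightarrow Z_*$, so $\operatorname{rank}Z_*=\rho_*$.

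Now let $\mu\downarrow0$, and mark the dependence on $\mu$ by a subscript. The $Z_\mu$ are a minimizing family for $F_0$, so $G_\mu$ converges by the parallelogram law. Hence $q_\mu\to q_0$. By (2.4) the $Z_\mu$ are bounded. So are the $Z_\mu^-$, since $|(I-P)Z_\mu|_2^2=(1-p)|Z_\mu^-|_2^2$.

If $q_0=0$, then $G_\mu\to0$, and (4.2) gives $|Z_\mu|_1\to0$. Then $Z_\mu\to0$ weakly while $PZ_\mu\to PX\ne0$, which is impossible. So $q_0>0$, and $Z_\mu^-,Y_\mu,\theta_\mu,Z_\mu$ all converge. The limit is the required $Z_*$. The ranks converge because the law of $Y_0$ has no atoms.

It remains to bound the finite-dimensional minimum of $F_0$ from below, since a representative of $Z_*$ gives the upper bound. Replace $X$ by $\tilde X=f(\Gamma)+\sigma E$, and let $Z^\epsilon$ minimize the corresponding cost $\tilde F_\epsilon$. Under a change of $\tilde X$, monotonicity of the subdifferential gives
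$$|P\,\delta Z^\epsilon|_2^2+\epsilon|\delta Z^\epsilon|_2^2\le\langle\delta\tilde X,P\,\delta Z^\epsilon\rangle .$$
So $Z^\epsilon$ is a $(2\sqrt\epsilon)^{-1}$-Lipschitz function of $\tilde X$. By (3.1), $\|\epsilon Z^\epsilon\|\le C_f\sqrt\epsilon$ with probability tending to one. The subgradient inequality then yields
$$\tilde F_0(N)\ge\tilde F_\epsilon(Z^\epsilon)-C_f\sqrt\epsilon\,|N|_1\qquad\text{for all }N .$$
Here $\tilde F_\epsilon(Z^\epsilon)\ge F_0(Z_*)-C|X-\tilde X|_2-o_{\mathbb P}(1)$, by the case $\mu=\epsilon$. Let $n\to\infty$, then $\epsilon\to0$, and finally let $\tilde X$ approach $X$. ∎

Note that $\rho_*>0$ exactly when $0$ is not a minimizer, that is, when $\lambda$ is below the upper edge of the limiting singular value law of $PX$. We can now describe the near-minimizers on both sides of the threshold.

**Theorem 5.5.** *Consider the model of Section 1.1, with $0<p<1$, $\sigma>0$, $\lambda>0$, $\mu\ge0$ and $r/n\to\rho\in(0,1]$.*

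*(i) Suppose $\rho<\rho_*$ and $\rho\ne\kappa$. For every infinite set $\mathcal N$ of dimensions there is $\eta>0$ such that*
$$\limsup_{n\in\mathcal N}\ \mathbb E\sup_{Z_1,Z_2\in\mathcal K(\delta)}\frac{\|Z_1-Z_2\|_*}n\ge\eta\qquad\text{for every }\delta>0 .$$

*(ii) Suppose $\rho\ge\rho_*$. For every $\delta>0$,*
$$\limsup_{n\to\infty}\ \mathbb E\sup_{Z_1,Z_2\in\mathcal K(\delta)}\big(|P(Z_1-Z_2)|_2^2+\mu|Z_1-Z_2|_2^2\big)\le8\delta .$$

*In particular, for $\mu>0$ and $\rho\ne\kappa$, the solution is essentially unique if and only if $\rho\ge\rho_*$.*

*Proof.* If (i) fails, then (1.2) holds along some $\mathcal N$. The limit $Z$ of Theorem 3.3 has the form (4.1) by Lemma 4.2, and it minimizes $F$ on $\mathcal H$ by Lemma 5.3. Lemma 5.4 gives $Z=Z_*$. Then $\rho_*=\operatorname{rank}Z\le\rho$, a contradiction.

For (ii), $Z_*$ has a representative of rank at most $r$. By Lemma 5.4, $v_n$ therefore exceeds the unrestricted minimum by $o(1)$ in mean. For $Z_1,Z_2\in\mathcal K(\delta)$, the unrestricted minimum is at most
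$$F\Big(\frac{Z_1+Z_2}2\Big)\le v_n+\delta-\tfrac18\big(|P(Z_1-Z_2)|_2^2+\mu|Z_1-Z_2|_2^2\big).\qquad∎$$

**Remark 5.6 (pure noise).** Let $M=0$, $\mu=0$ and $t=\theta/\tau$. Then $Y=W$ is orthogonal to $Z^-$, and $Y/\tau$ has singular value law $Q$. By (4.3),
$$d=d_1(t),\qquad(1-d)^2|Z^-|_2^2=\tau^2(d_2(t)-d^2).$$
Substituting into (4.5) and $\lambda=t\tau/c$ gives (1.3). We have $d_2\le d_1$ and $|d_2'|\le2|d_1'|$, so $(p-d_2)/(p-d_1)^2$ is nonincreasing where $d_1<p$. Hence $t$ is unique.

**Remark 5.7 (no missing entries).** Let $p=1$, let $Z_0$ be the RRSS of $X$ divided by $1+\mu$, and take $Z\in\mathcal K(\delta)$. Von Neumann's inequality gives $\big||Z|_2-|Z_0|_2\big|\le\sqrt{2\delta}$.

Let $N$ be the part of $Z_0$ belonging to singular values $\sigma_i(X)\ge\sigma_{r+1}(X)+\epsilon\|Z_0\|$. The first $r$ singular directions of $X$ remain leading for $X-\epsilon N$. Comparing $Z$ with the explicit optimum for that matrix gives
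$$\langle N,Z_0-Z\rangle\le\delta/\epsilon+\epsilon|N|_2^2/2 .$$
The limit law of $X$ has no atoms, so $|N-Z_0|_2$ is asymptotically small with $\epsilon$. Since $|Z-Z_0|_2^2=|Z|_2^2-|Z_0|_2^2+2\langle Z_0,Z_0-Z\rangle$, we obtain (1.2) for every $\rho$.

**Remark 5.8 (softImpute-ALS).** Let $\mu=0$. A ridge update of softImpute-ALS, followed by an SVD rebalancing that preserves $AB^\top$, lowers $F$ by at least half the squared $|\cdot|_2$-length of the step [14, Lemma 2]. So $k$ updates move a point of $\mathcal K(\delta)$ by at most $\sqrt{2k\delta}$. Runs started from the two points in Theorem 5.5(i) thus remain separated for order $1/\delta$ updates, with $\delta$ arbitrarily small. No number of iterations independent of $n$ brings all such nearly optimal starts together.

## 6. Conclusions and Future Work

For the square signal-plus-noise model of Section 1.1, we have shown that any fixed fraction of randomly missing entries changes the role of a proportional rank restriction. With complete data, every $r$ selects an essentially unique matrix. With missing data, a relative rank below $\rho_*$ does not, unless perhaps it equals the rank $\kappa$ of the signal. This links the two parameters whose choice was raised in [19]: to obtain an essentially unique fit, one must either match the signal rank or take $r$ large enough for the given $\lambda$.

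Several questions remain. For $\mu=0$ and $\rho\ge\rho_*$ we proved agreement only on the observed entries, and we have not decided the case $\rho=\kappa<\rho_*$. The proof gives no value for the separation $\eta$, which we expect to be very small when $p$ is close to one. It produces two separated near-minimizers, and it does not show that they lie near distinct local minima or that there are many of them. Finally, it would be valuable to treat rectangular matrices and ranks $r=o(n)$.
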